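# Fixed-parameter list isomorphism for graphs with an excluded minor and its application to learning graph patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** The list isomorphism problem asks for an isomorphism between two graphs that sends every vertex into a prescribed list. It is NP-complete, and it is the only expensive step in matching and learning block preserving graph patterns. We solve it for $n$-vertex graphs without a $K_h$ minor in time $f(h)\,n^{O(1)}$, with an exponent independent of $h$. Apart from ordinary isomorphism tests, the running time is $2^{\mathrm{poly}(h)}n^{O(1)}$. The function $f$ is inherited from the known isomorphism test and is not known to be computable. Firstly, we prove a rigidity theorem for graphs without a $K_h$ minor: the automorphisms that preserve a highly connected part and fix three suitable vertices have a common fixed vertex in every large grid of that part. Secondly, we deduce that these graphs have tree decompositions in which every bag has at most $2^{\mathrm{poly}(h)}n^9$ images under automorphisms. Thirdly, we solve list isomorphism on such decompositions. Finally, we conclude that matching and finding minimally generalized block preserving patterns are fixed-parameter tractable over the connected graphs without a $K_h$ minor.

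**Keywords** List isomorphism · Graph minor · Automorphism group · Graph-structured pattern · Inductive inference

## 1 Introduction

A graph pattern with variables describes the graphs that arise when its variables are replaced by connected graphs. Yamasaki et al. (2009) introduced *block preserving graph patterns* (*bp-graph patterns*), whose variables sit at vertices and on bridges. They reduced the matching of these patterns, and their inference from positive data, to one problem about blocks: given two blocks and a set of admissible partners for each vertex, decide whether some isomorphism uses admissible pairs only. They solved this problem for outerplanar graphs. Its complexity on other classes determines how far their method reaches.

The problem is known as *list isomorphism*, and Lubiw (1981) proved it NP-complete. Klavík et al. (2021) gave polynomial time algorithms for several classes, including planar graphs and graphs of bounded genus or treewidth, and left the case of an excluded minor open. They also showed that the problem is NP-complete for cubic graphs, where ordinary isomorphism is easy (Luks 1982). The isomorphisms that respect the lists do not form a coset, so an isomorphism test does not by itself handle lists.

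Ordinary isomorphism of $K_h$-minor-free graphs is decidable in polynomial time for fixed $h$ (Ponomarenko 1991), in time $n^{\mathrm{polylog}(h)}$ (Grohe et al. 2020), and in time $f(h)n^{O(1)}$ (Lokshtanov et al. 2022a). Grohe (2017) decomposed these graphs into pieces that can be ordered once a number of vertices depending on $h$ is fixed. That is a natural route to an algorithm with lists, but its exponent would grow with $h$.

In this paper, we show that list isomorphism of $K_h$-minor-free graphs is solvable in time $2^{\mathrm{poly}(h)}n^{O(1)}$ once one isomorphism and the automorphism group are known. With the test of Lokshtanov et al., the problem is therefore fixed-parameter tractable in $h$ (Theorem 3). The algorithm rests on a structural fact (Theorem 2): the graph has a tree decomposition whose bags may be large, but each bag can be mapped by automorphisms in only $2^{\mathrm{poly}(h)}n^9$ ways.

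The main step is a rigidity theorem (Theorem 1). By a theorem of Whitney (1932), an automorphism of a 3-connected planar graph is determined by the images of three consecutive vertices of a face. We show that, for every $h$, three vertices still suffice to fix a vertex in every large grid of a given highly connected part. The closest earlier result is due to Lokshtanov et al. (2022b). They split a minor-free graph into a part of bounded treewidth and a part with polynomially many invariant labelings, provided that the whole graph is highly unbreakable. Theorem 1 needs no such hypothesis on the graph, and its bounds are polynomial in $h$.

The difficulty is that automorphisms need not respect the embedding given by the graph minor structure theorem. We recover planar neighborhoods without reference to that embedding: the neighborhood of a vertex is the union of the connected sets that contain it and cannot be spread over a large grid. Here we use a variant of the bidimensionality of a vertex set (Thilikos and Wiederrecht 2023). Inside such a neighborhood we argue with electrical potentials. This adapts ideas of Tutte (1963) and van der Holst (1995); Kiefer et al. (2019) used Tutte's theorem for a similar purpose in planar graphs.

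Section 2 collects definitions and known results. Section 3 proves the rigidity theorem, and Sect. 4 constructs the decomposition. Section 5 treats list isomorphism, graph patterns and lower bounds. Section 6 states the remaining questions.

## 2 Images, grids and cores

Graphs are finite and simple, $n=|V(G)|$, and $h\ge5$. A vertex set is *connected* if it induces a connected subgraph. We write $N(Y)$ for the set of vertices outside $Y$ with a neighbor in $Y$, and $N[Y]=Y\cup N(Y)$. In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the subgraph it induces, with its adhesion sets turned into cliques. Permutation groups are given by generators, and pointwise stabilizers are computable in polynomial time (Seress 2003).

**Definition 1** (Images) For $Y\subseteq V(G)$, let $\mathrm{Im}(Y)$ be the set of restrictions to $Y$ of the automorphisms of $G$, and let $\mathrm{im}(Y)=|\mathrm{Im}(Y)|$.

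Thus $\mathrm{im}(Y)$ is the index of the pointwise stabilizer of $Y$. It is monotone in $Y$, and $\mathrm{im}(Y\cup Y')\le\mathrm{im}(Y)\,\mathrm{im}(Y')$.

**Definition 2** (Grids) An *$r$-grid* in $G$ is a family of disjoint nonempty connected sets $M_{ij}$ $(1\le i,j\le r)$, called *branch sets*, such that an edge joins $M_{ij}$ to $M_{i'j'}$ whenever $|i-i'|+|j-j'|=1$. Rows, subgrids, the boundary and distances refer to the indices.

**Definition 3** (Cores) A set $B$ with $|B|\ge4k$ is a *$k$-core* if, for every $S$ with $|S|<k$, some component $\mathrm{Big}(S)$ of $G-S$ misses fewer than $k$ vertices of $B$. For $j\le k$, a set is *$j$-heavy* if it meets $\mathrm{Big}(S)$ whenever $|S|<j$. A grid is $j$-heavy if all its branch sets are. The group $\Gamma_B$ consists of the automorphisms $g$ with $g\,\mathrm{Big}(S)=\mathrm{Big}(gS)$ whenever $|S|<k$.

A graph $J$ is *$a$-almost embeddable* if $J=J_0\cup J_1\cup\dots\cup J_b$ with $b\le a$, where the following holds.

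- $J_0$ is drawn in a surface of Euler genus at most $a$, and the *vortices* $J_1,\dots,J_b$ are pairwise disjoint.
- Each vortex meets $J_0$ in vertices $x_1,\dots,x_l$ that lie in this order on the boundary of a disc. These discs are disjoint, and their interiors avoid the drawing.
- That vortex has a path decomposition $P_1,\dots,P_l$ with $x_j\in P_j$ and $|P_j|\le a$.

We use three known results on graph minors.

**Proposition 1** (Robertson and Seymour 2003; Gorsky et al. 2025) *There is $a=\mathrm{poly}(h)$ such that every $K_h$-minor-free graph has a tree decomposition with adhesion sets of size at most $a$, in which each torso becomes $a$-almost embeddable after at most $a$ vertices are deleted.*

**Proposition 2** (Chekuri and Chuzhoy 2016; in this form Kawarabayashi et al. 2020; Thilikos and Wiederrecht 2026) *There is a polynomial $w_0$ with the following property. Suppose that, for every $S$ with $|S|\le w_0(r)$, some component $C_X(S)$ of $G-S$ contains more than two thirds of a set $X$. Then $G$ has an $r$-grid such that, whenever $|S|<r$, every row disjoint from $S$ lies in $C_X(S)$.*

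**Proposition 3** (Demaine et al. 2004) *Suppose that $Y$ meets $s^4$ branch sets of a grid $M$, all at distance at least $s$ from its boundary. Then there is an $s$-grid each of whose branch sets meets $Y$ and is a union of branch sets of $M$.*

## 3 A rigidity theorem for graphs with an excluded minor

In this section, $G$ is $K_h$-minor-free and $B$ is a $k$-core of $G$. Put $\theta=a+4$. The value of $k$ is chosen in Sect. 3.3; until then we use only $k\ge\theta$.

### 3.1 Frames and thin sets

**Definition 4** (Frames) Let $A$ and $V_J$ be disjoint vertex sets with $|A|\le a$. The components of $G-A-V_J$ are called *pockets*. Let $J$ be the graph on $V_J$ in which two vertices are adjacent if they are adjacent in $G$ or have neighbors in a common pocket. The pair $(A,J)$ is a *frame* if $J$ is $a$-almost embeddable and every pocket $D$ satisfies $|N(D)|<\theta$ and $|D\cap B|<k$.

Frames exist. In the decomposition of Proposition 1, direct every tree edge, with adhesion set $S$, to the side containing $\mathrm{Big}(S)$. Take the bag of a sink as $A\cup V_J$. Then $J$ is a spanning subgraph of the torso minus $A$, and every pocket lies on the small side of an adhesion set.

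We fix a frame with $|V_J|$ minimum, together with an almost embedding of $J$. Let $O$ be the set of all vertices of the vortices. In the disc of each vortex we draw the edges $x_jx_{j+1}$ and a new *hub* adjacent to all $x_j$. We embed each component of the resulting multigraph in a surface of its own, with the same facial walks and with open discs as faces. These surfaces have Euler genus at most $a$. We call the result *the drawing*. At vertices outside $O$, it has exactly the edges of $J$.

The *trace* of a set $Y$ is $Y\cap V_J$. If $Y$ is connected and avoids $A$, its trace is empty or connected in $J$. If $Y$ is also $\theta$-heavy, it lies in no pocket $D$, because $D$ misses $\mathrm{Big}(N(D))$. Its trace is then nonempty, and meets $N(D)$ for every pocket $D$ that $Y$ meets. Hence the traces of a $\theta$-heavy grid avoiding $A$ form a grid in $J$.

**Definition 5** (Thin sets) A set $Y\subseteq V(G)$ is *$s$-thick* if it meets every branch set of some $\theta$-heavy $s$-grid, and *$s$-thin* otherwise.

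Subsets of thin sets are thin. The definition does not mention the frame, so $\Gamma_B$ preserves thinness.

For $R\subseteq V_J$, let $\widehat R$ be the union of $A$, $R$ and all pockets $D$ with $N(D)\subseteq A\cup R$. Put $R_O=N_J[O]$. For $v\in V_J\setminus O$, let $R_v$ consist of $R_O$ and the vertices of $J$ reachable from $v$ in at most three steps, where a step joins two vertices on a common face. The next proof uses the local treewidth method of Grohe (2003).

**Lemma 1** *There is $\beta=\mathrm{poly}(h)$, with $\beta\ge3$, such that $\widehat R_O$ and all the sets $\widehat R_v$ are $\beta$-thin.*

*Proof* Let $R$ be $R_O$ or $R_v$, and suppose that $\widehat R$ meets every branch set of a $\theta$-heavy $\beta$-grid. Some subgrid of order $s=\lfloor\beta/(a+1)\rfloor$ avoids $A$. Its traces form an $s$-grid in $J$, and each of them meets $R$. Delete the vertices of $J$ that lie neither in $R$ nor in a trace. For each trace $Y$, contract every component of $J[Y\setminus R]$ to a vertex, which then has a neighbor in $R$. The resulting graph $J'$ contains an $s$-grid, so its treewidth is at least $s$.

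These operations avoid $O$ and can be performed in the drawing. If $R=R_v$, first put a new vertex into each face used by a step, and join it to all vertices of that face. Afterwards every drawn vertex is within distance 7 of $v$ or of a hub. Each component therefore has diameter $O(a)$ and Euler genus at most $a$, and so has treewidth $O(a^2)$ (Eppstein 2000).

In a tree decomposition of this width, replace every $x_j$ by $P_j$. Because the edges $x_jx_{j+1}$ are present, this gives a tree decomposition of $J'$ of width $O(a^3)$. So $s=O(a^3)$, which fails for a suitable $\beta=O(a^4)$. □

Let $A^*$ be the set of vertices $y$ of $G$ for which $N(y)$ is $\beta$-thick. This set is $\Gamma_B$-invariant. If $y\notin A$, then $N(y)$ is contained in $\widehat R_O$ or in some $\widehat R_v$. Hence $A^*\subseteq A$. Put
$$Z=\widehat R_O\cup\bigcup_{y\in A\setminus A^*}N(y).$$
This is a union of at most $a+1$ sets that are $\beta$-thin. It contains $A$, $N_G[O]$ and $N_J[O]$.

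### 3.2 Flat grids

The *block* around a branch set is the $3\times3$ subgrid centered at it.

**Definition 6** (Flat grids) A $\theta$-heavy grid is *flat* if it avoids $Z$ and there is an open disc in the drawing such that every non-boundary branch set $M_{ij}$ satisfies the following.

(F1) Every neighbor of $M_{ij}$ in $G$ lies in $A^*$ or in the block around $M_{ij}$.

(F2) Every face at a vertex of the trace of $M_{ij}$ lies in the disc, together with its boundary, and has all its vertices in the block around $M_{ij}$.

Subgrids of flat grids are flat.

**Lemma 2** *There is $\lambda(s)=\mathrm{poly}(h,s)$ such that, for every $\theta$-heavy $\lambda(s)$-grid $M$, there is a flat $s$-grid each of whose branch sets contains a branch set of $M$.*

*Proof* By Proposition 3, a $\beta$-thin set meets fewer than $\beta^4$ of those branch sets of a $\theta$-heavy grid that have distance at least $\beta$ from the boundary. Let $m$ be a sufficiently large polynomial in $h$ and $s$. As $A\cup O$ is $\beta$-thin, a suitable $\lambda$ ensures that $M$ has an $m$-subgrid avoiding $A\cup O$. Enlarge its branch sets until they partition a component of $G-A-O$. Contract a spanning tree of each trace in the drawing, and select one edge for each grid adjacency. The selected edges form a drawing $\Pi$ of the $m\times m$ grid.

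By Euler's formula, $\Pi$ has at least $(m-1)^2-a$ faces that are discs. Those of length 4 are bounded by distinct unit squares, and the others have length at least 6. If there are $c$ of the first kind, then
$$4c+6\big((m-1)^2-a-c\big)\le4m(m-1).$$
So all but at most $2m+3a$ unit squares bound disc faces. Also, fewer than $(a+1)\beta^4$ branch sets at distance at least $\beta$ from the boundary meet $Z$. The number of disjoint $(s+2)$-subgrids grows quadratically in $m$. Hence one of them avoids $Z$ and has only facial unit squares. We show that its central $s$-subgrid is flat.

The squares of the $(s+2)$-subgrid form a closed disc. Its interior remains an open disc when the contractions are undone. The branch sets at the corners of these squares avoid $N_J[O]$, so all their neighbors in the drawing belong to traces. Since the drawing on this surface is connected, no square has a vertex in its interior. Every face at a non-boundary branch set thus lies in one of the four squares around it, and has its vertices in the corners of that square. This is (F2).

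A neighbor of such a branch set lies neither in $O$ nor in $A\setminus A^*$. So it lies in $A^*$ or in another branch set. In the second case the two traces are adjacent in $J$, and (F1) follows from (F2). □

Put $\rho=\beta^4+\beta$. A vertex $v\in V_J$ is *good* if it lies in the middle branch set of a flat $(2\rho+1)$-grid. Given this grid, the *level* of a vertex in it is the $\ell_\infty$-distance of its branch set from the middle.

**Lemma 3** *Let $v$ be good.*

(1) *There is no nonempty connected set $Y$ of $J$, with all levels at most $\rho-2$, such that $N_J(Y)$ is a triangle or has at most two vertices.*

(2) *Let $z\in V_J$ have level at most $\rho-3$. The boundaries of the faces at $z$, with $z$ removed, form a cycle through all neighbors of $z$, called its rim. Every triangle through $z$ bounds a face, and no clique of $J$ through $z$ has four vertices.*

*Proof* (1) Remove $Y$ from $V_J$. Together with the adjacent pockets it becomes one pocket $D$, and $N(D)\subseteq A\cup N_J(Y)$ has fewer than $\theta$ vertices. A branch set of level $\rho$ avoids $N[D]$ and meets $\mathrm{Big}(N(D))$. So $D\ne\mathrm{Big}(N(D))$, and $|D\cap B|<k$. The new graph $J$ is $J-Y$ with at most one additional edge, which can be drawn along a path through $Y$. This is a smaller frame, a contradiction.

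(2) Consider a simple closed curve in the disc that is a triangle of $J$, or meets the drawing only in one or two vertices. Suppose that its vertices have level at most $\rho-2$. The curve separates the surface, and the traces of level $\rho-1$ all lie on one side. Every vertex on the other side is reached from the curve by a path on that side, so it has level at most $\rho-2$ by (F2). By (1), that side contains no vertex.

Now we argue as for a 3-connected plane graph. By (1), $z$ has degree at least 3. If the boundary of a face at $z$ repeated a vertex, a curve through that vertex would have vertices on both sides. If two faces at $z$ share another vertex $y$, take a curve through $z$, $y$ and these faces. Its empty side contains just the edge $zy$, which is therefore common to both faces. This gives the rim. The empty side of a triangle is a face. A clique on four vertices would thus have four facial triangles and be a whole component of the drawing, which is impossible. □

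### 3.3 Propagation of fixed vertices

**Lemma 4** *Let $v$ be good, and let $p,v,q$ be consecutive vertices of a face $f$. If $g\in\Gamma_B$ fixes $p$, $v$ and $q$, then $g$ fixes every vertex of every face at $v$.*

*Proof* Let $H$ be the subgraph of $G$ induced by the union of all connected $\beta$-thin sets that contain $v$ and avoid $A^*$. It is connected, and $g$ maps it onto itself.

A connected set that contains $v$, avoids $A^*$ and leaves the levels below $\beta^4$ meets each of these levels, by (F1). It is then $\beta$-thick by Proposition 3. So all vertices of $H$ have level at most $\rho-3$.

Let $U$ be the union of the boundaries of the faces that share a vertex with a face at $v$. The vertices of $U$ and the adjacent pockets form a connected subset of $\widehat R_v\setminus A$. By Lemma 1, they belong to $H$. Put $V_0=V(H)\cap V_J$. Let $J_H$ be the graph on $V_0$ in which two vertices are adjacent if a path of $H$ with no inner vertex in $V_0$ joins them. Then $J_H$ is connected and $U\subseteq J_H\subseteq J$. In particular, $J_H$ is drawn in the disc.

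Suppose that $y$ lies on a face at $v$ and $gy\ne y$. We construct a $K_{3,3}$ minor in a planar graph.

*Step 1: $U$ contains paths from $y$ to $p$, $v$ and $q$ that share only $y$.* Let $S$ be a set of at most two vertices other than $y$. Take a path from $y$ to $\{p,v,q\}\setminus S$ along the faces at $v$. The rim of every vertex of this path lies in $U$. The rim of a vertex of $S$ on the path stays connected when $S$ is removed, so we can bypass that vertex. If both vertices of $S$ are consecutive on the path, their rims share a third vertex of a face containing that edge, and we bypass them together. The claim follows from Menger's theorem.

*Step 2: a potential.* Let $Q$ be the Laplacian of $H$, that is, $(Qu)(x)=\sum_{x'\sim x}(u(x)-u(x'))$. Write $\delta_x$ for the indicator of $x$. Let $u$ be the solution of
$$Qu=\delta_y-\delta_{gy},\qquad u(v)=0.$$
The solution $u'$ of $Qu'=\delta_p-\delta_v$ with $u'(v)=0$ is unique, and hence $g$-invariant. As $Q$ is symmetric, $u(p)-u(v)=u'(y)-u'(gy)=0$. So $u(p)=0$, and likewise $u(q)=0$.

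We claim that $u(y)>0$. If $u$ is maximal at a vertex $x\ne y$, then $x\ne gy$ and $u$ is maximal at all neighbors of $x$. In particular, $u$ is maximal at $y$. If $u(y)=0$, then $u$ is also maximal at $v$, and so every path from $v$ to $gy$ in $H$ passes through $y$. This is impossible, because $y$ and $gy$ have the same distance from $v$ in $H$.

Now eliminate the vertices outside $V_0$ from the linear system by taking the Schur complement. On $V_0$ we obtain
$$Q'u=\delta_y-\mu .$$
Here $Q'$ is a Laplacian of $J_H$ with positive edge weights, and $\mu$ is the distribution of the first vertex of $V_0$ visited by the simple random walk on $H$ from $gy$. The support $W$ of $\mu$ is $\{gy\}$ or consists of neighbors of one pocket. By Lemma 3, $W$ is a vertex, an edge, or the boundary of a triangular face.

*Step 3: $W$ is not the boundary of $f$.* Otherwise $W=\{p,v,q\}$ is a triangle, and $gy$ lies in a pocket $D$ with $N(D)\setminus A=W$. This pocket belongs to $H$ and so avoids $Z$. It is therefore a component of $G-S$, where $S=A^*\cup W$, and it differs from $\mathrm{Big}(S)$. By Lemma 3(1), the component of $J-W$ containing $y$ reaches level $\rho-1$. The branch sets of this level are $\theta$-heavy and avoid $S$, so $y\in\mathrm{Big}(S)$. Since $gS=S$, we get $gy\in\mathrm{Big}(S)$, a contradiction.

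*Step 4: the minor.* Add to $J_H$ a vertex $z_1$ adjacent to $W$ and a vertex $z_2$ adjacent to $p,v,q$. By Step 3, the resulting graph is planar.

The sum of $Q'u$ over a component of $\{x\in V_0:u(x)>0\}$ is positive, so the component contains $y$. Similarly, every component of $\{x\in V_0:u(x)<0\}$ meets $W$. Hence the sets
$$V^+=\{x\in V_0:u(x)>0\},\qquad V^-=\{x\in V_0:u(x)<0\}\cup\{z_1\}$$
are connected. On each path of Step 1, take the longest final segment on which $u$ vanishes. Its first vertex $x$ has a neighbor with nonzero value. If $x\notin W$, then $(Q'u)(x)=0$, so $x$ has neighbors of both signs. If $x\in W$, then $x$ is adjacent to $z_1$, and $(Q'u)(x)<0$ gives it a positive neighbor. Thus each of the three disjoint segments is adjacent to $V^+$, to $V^-$ and to $z_2$. This is a $K_{3,3}$ minor. □

A *region* is a component of the subgraph of $J$ induced by the good vertices. If $g\in\Gamma_B$ fixes the vertices of the faces at a good vertex, it satisfies the hypothesis of Lemma 4 at each good neighbor. So the hypothesis of Lemma 4 at one vertex of a region forces $g$ to fix the whole region.

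We now choose the remaining parameters, all polynomial in $h$:
$$\beta'=\lambda(2\rho+1),\qquad \ell=\beta'^4+2\beta',\qquad k=\ell^2+a,\qquad r=\lambda(3k+2\rho).$$
For a flat $(3k+2\rho)$-grid $M$, let $I(M)$ be the union of the branch sets of its central $3k$-subgrid. The trace of $I(M)$ is connected and consists of good vertices. It therefore lies in one region $\Phi(M)$.

**Lemma 5** *All $k$-heavy flat $(3k+2\rho)$-grids $M$ give the same region $\Phi(M)$.*

*Proof* Call a vertex of $J$ *bad* if it is not good. The set of bad vertices is $\beta'$-thin. Otherwise Lemma 2 would give a flat $(2\rho+1)$-grid with a bad vertex in its middle branch set.

Suppose that $\Phi(M)\ne\Phi(M')$. Then $I(M)$ and $I(M')$ are disjoint, since otherwise their union would have a connected trace of good vertices. Call the central $k$-subgrids of $M$ and $M'$ their *centers*, and let $T$ and $T'$ be the top rows of the centers. Obtain $G'$ from $G-A$ by contracting each branch set of $T$ and $T'$ to a vertex and deleting the rest of both centers.

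Let $S$ be a set of fewer than $\ell^2$ vertices of $G'$, and let $S_0$ consist of its uncontracted vertices. The center of $M$ is surrounded by $k$ concentric rings of branch sets in $I(M)$, and one ring $Y$ avoids $S$. One of the $k$ columns that start in $T$ and run upward across these rings also avoids $S$. Choose a ring $Y'$ and a column for $M'$ in the same way.

As $|S_0\cup A|<k$, both rings lie in $\mathrm{Big}(S_0\cup A)$. A shortest path between them in this component avoids both centers, because by (F1) it could leave the inside of a ring only through that ring. So $S$ does not separate $T$ from $T'$ in $G'$.

By Menger's theorem, $G'$ has $\ell^2$ disjoint paths from $T$ to $T'$ with no inner vertex in $T\cup T'$. By the Erdős–Szekeres theorem, $\ell$ of them join the two rows in the same or in the opposite order. Each path, together with its two end branch sets, has a connected trace that meets two regions. Hence it has a bad inner vertex.

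Add the interior of each path to its end in $T$. In each center, merge consecutive columns so that $\ell$ columns remain, one for each path. The two centers now form one rectangular grid with $\ell$ columns and $2k$ rows. Its branch sets are $\theta$-heavy, and those of a middle row all contain bad vertices. By Proposition 3, the set of bad vertices is $\beta'$-thick, a contradiction. □

**Theorem 1** *There are $k,r=\mathrm{poly}(h)$ with the following property. Let $B$ be a $k$-core of a $K_h$-minor-free graph $G$ that contains a $k$-heavy $r$-grid. Then there are three vertices whose pointwise stabilizer $\Delta$ in $\Gamma_B$ satisfies the following.*

(1) *Every $k$-heavy $r$-grid contains a vertex fixed by all of $\Delta$.*

(2) *If $|S|<k$ and $D\ne\mathrm{Big}(S)$ is a component of $G-S$, then every automorphism of $G$ that moves only vertices of $D$ belongs to $\Delta$.*

*Proof* Lemma 2 gives a $k$-heavy flat $(3k+2\rho)$-grid $M$. Put $\Phi=\Phi(M)$. Take a vertex $v$ in the trace of a middle branch set, and consecutive vertices $p,v,q$ of a face. All three lie in $\Phi$. By Lemma 4, their pointwise stabilizer $\Delta$ in $\Gamma_B$ equals that of $\Phi$.

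(1) Apply Lemma 2 to the given grid. By Lemma 5, the trace of one of its branch sets lies in $\Phi$, and this trace is nonempty.

(2) Let $g$ move only vertices of $D$. It fixes more than $3k$ vertices of $B$. For $|S'|<k$, the component $g\,\mathrm{Big}(S')$ of $G-gS'$ therefore contains more than $2k$ vertices of $B$, and equals $\mathrm{Big}(gS')$. So $g\in\Gamma_B$.

Some block in $I(M)$ avoids $S$, and it lies in $\mathrm{Big}(S)$ because its branch sets are $k$-heavy. By (F2), $g$ fixes a vertex of $\Phi$ in the middle of this block and all vertices of its faces. Hence $g$ fixes $\Phi$ pointwise. □

## 4 An algorithm for finding a decomposition with few images

### 4.1 Images of separators

Theorem 1 will leave $\mathrm{poly}(h)$ uncontrolled vertices in each bag. A priori they could have $n^{\mathrm{poly}(h)}$ images. The next lemma, which holds for all graphs, avoids this loss.

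A set $S$ is a *minimal separator* if $G-S$ has two components with neighborhood $S$. A *potential maximal clique* is a maximal clique of an edge-minimal chordal supergraph of $G$. By Bouchitté and Todinca (2001), such a set $\Omega$ has two properties:

(P1) No component of $G-\Omega$ has neighborhood $\Omega$.

(P2) Any two nonadjacent vertices of $\Omega$ have neighbors in a common component of $G-\Omega$.

**Lemma 6** *Let $\Omega$ be a minimal separator or a potential maximal clique of $G$, and let $Y\subseteq V(G)$. Then $\mathrm{im}(\Omega)\le\mathrm{im}(Y)\cdot n^2\cdot|\Omega\setminus Y|!$.*

*Proof* We use an averaging argument. Let $\Delta$ be a group of automorphisms, and let $\tau$ be a set with at most one vertex in each orbit. Suppose that $g\tau$ meets a set $X$ for every $g\in\Delta$. For a uniformly random $g$,
$$1\le\mathbb E\,|g\tau\cap X|\le\sum_{x\in X}\frac1{|\Delta x|}.$$
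So some vertex of $X$ has an orbit of size at most $|X|$.

Start with the pointwise stabilizer $\Delta$ of $Y$ and of two vertices $u,v$ specified below. Let $X$ be the set of vertices of $\Omega$ moved by $\Delta$. As long as $X\ne\emptyset$, we exhibit a set $\tau$ as above, and replace $\Delta$ by the stabilizer of a vertex of $X$ with orbit size at most $|X|$. Initially $|X|\le|\Omega\setminus Y|$, and $X$ shrinks at each step. This gives the bound.

Let $\Omega$ be a minimal separator. Take $u$ and $v$ in two components with neighborhood $\Omega$. Let $\tau$ be a shortest path from $u$ to $v$ in the $\Delta$-invariant graph $G-(\Omega\setminus X)$. Its vertices have distinct distances from $u$ in this graph, so they lie in distinct orbits. Every $g\tau$ meets $X$.

Let $\Omega$ be a potential maximal clique. The case $\Omega=V(G)$ is trivial. Otherwise choose a component $C$ of $G-\Omega$ with $S=N(C)$ inclusion-maximal. Take $u\in C$ and, by (P1), $v\in\Omega\setminus S$. By (P2), for every $S'\subsetneq\Omega$ the set $\Omega\setminus S'$ lies in one component of $G-S'$, whose neighborhood is $S'$. So $S$ is a minimal separator between $u$ and $v$, and the previous case applies until $\Delta$ fixes $S$ pointwise.

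Then $S'=\Omega\setminus X$ properly contains $S$, so no component of $G-\Omega$ is adjacent to all of $S'$. The component $D$ of $G-S'$ that contains $X$ is thus the only one with neighborhood $S'$, and it is $\Delta$-invariant.

Let $\tau$ be a maximal connected subset of $D$ with at most one vertex in each orbit. It meets every orbit in $D$. Otherwise some edge of $G[D]$ joins an orbit that it meets to one that it misses, and a translate of this edge extends $\tau$. Since $S'$ is fixed pointwise, every $g\tau$ is a connected set adjacent to all of $S'$. It cannot lie in a component of $G-\Omega$, and hence it meets $X$. □

### 4.2 The decomposition algorithm

**Proposition 4** (Korhonen 2024) *In time $k^{O(k^2)}n^{O(1)}$ one can compute a tree decomposition with adhesion sets of size less than $k$ and the following property. Let $X_1$ and $X_2$ be subsets of the bags at nodes $t_1$ and $t_2$, possibly equal. If fewer than $\min(k,|X_1|,|X_2|)$ vertices separate $X_1$ from $X_2$, then an adhesion set on the path from $t_1$ to $t_2$ is a smallest such separator.*

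Let $G$ be connected and $K_h$-minor-free, and let $k$ and $r$ be as in Theorem 1. Compute this decomposition and root it. For a node $t$, let $B_t$ be its bag, and let $\sigma_t$ be its adhesion set with the parent, empty at the root. Let $V_t$ be the union of the bags in the subtree of $t$, minus $\sigma_t$. Then $N(V_t)\subseteq\sigma_t$. We call $t$ *large* if $|B_t|\ge4k$.

**Lemma 7** *The following statements hold.*

(1) *The bag of a large node is a $k$-core.*

(2) *A smallest adhesion set on the path between two distinct large nodes is a minimal separator.*

(3) *For a $k$-core $B$, the group $\Gamma_B$ has index at most $n$ in $\mathrm{Aut}(G)$, and is computable from $\mathrm{Aut}(G)$ in time $2^{O(k)}n^{O(1)}$.*

*Proof* (1) By Proposition 4 with $t_1=t_2=t$, no set $S$ with $|S|<k$ separates two $k$-subsets of $B_t$. If every component of $G-S$ had fewer than $k$ vertices of $B_t$, we could group the components into two parts with at least $k$ such vertices each. So some component has at least $k$ of them, and then it misses fewer than $k$.

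(2) Let $\sigma$ be the adhesion set, and let $D_1\ne D_2$ be the components $\mathrm{Big}(\sigma)$ for the two bags. Choose $k$ vertices of the respective bag in each $D_i$. By Proposition 4, $\sigma$ is a smallest separator between these two sets. Hence each of its vertices has neighbors in both $D_1$ and $D_2$.

(3) Orienting the separations of order less than $k$ toward $\mathrm{Big}$ defines a tangle, because three small sides contain fewer than $3k$ vertices of $B$. Its stabilizer is $\Gamma_B$. A graph has at most $n$ tangles of a given order (Robertson and Seymour 1991), which bounds the index.

Fix $B_0\subseteq B$ of size $2k$. Every $k$-subset of $B$ meets each $\mathrm{Big}(S)$, and each $\mathrm{Big}(S)$ contains a $k$-subset of $B_0$. So $g\notin\Gamma_B$ exactly when fewer than $k$ vertices separate some $k$-subset of $B_0$ from some $k$-subset of $gB_0$. This can be tested with $2^{O(k)}$ flow computations. We list the cosets with this test and obtain generators from Schreier's lemma. □

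A *candidate* for a large node $t$ is a set $F$ that meets two requirements.

(C1) $F$ is empty, or is the set of fixed vertices of the pointwise stabilizer of three vertices in $\Gamma_{B_t}$.

(C2) Let $e$ be a proper descendant of $t$, and let $D\subseteq V_e$ be a component of $G-\sigma_e$. Then every automorphism that moves only vertices of $D$ fixes $F$ pointwise.

By Lemma 7, we can list the candidates, and each satisfies $\mathrm{im}(F)\le n^4$. By Theorem 1, one of them meets every $k$-heavy $r$-grid of the core $B_t$; if there is no such grid, the empty set serves. We call such a candidate *correct*.

Choose a candidate $F_t$ for each large node, and put $F_t=\emptyset$ at the other nodes. Let $U_t$ be the union of the sets $F_s$ over the path from the root to $t$. For a nonempty connected set $C$, let $t(C)$ be the lowest node $t$ with $C\subseteq V_t$, and put
$$X(C)=\big(N(C)\cap V_{t(C)}\big)\setminus U_{t(C)}.$$
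Let $w=\max(w_0(rk),4k)$ and $d=3w+3$. The procedure in Fig. 1 follows the treewidth approximation of Robertson and Seymour (1995), but counts only the vertices of $X(C)$.

> **Procedure** DECOMPOSE($C$)
>
> Let $t=t(C)$ and $X=X(C)$. Choose $P\subseteq C$ by the first rule that applies.
>
> 1. If $C$ meets $U_t$, let $P=C\cap U_t$.
> 2. If $|X|<d$, let $P$ be any single vertex of $C$.
> 3. If $|X\cap V_s|>2d/3$ for a child $s$ of $t$, let $P=C\cap\sigma_s$.
> 4. Find $S$ with $|S|\le w$ such that every component of $G-F_t-S$ has at most $2d/3$ vertices of $X$. Let $P$ be $C\cap S$ together with any one vertex of $C$. If there is no such $S$, report failure at $t$.
>
> Create the bag $N(C)\cup P$. Attach below it DECOMPOSE($C'$) for every component $C'$ of $G[C\setminus P]$.

**Fig. 1** The decomposition procedure, started with $C=V(G)$

**Lemma 8** *In every call, $|X(C)|\le d$, and any chosen set $P$ is nonempty. Failure occurs only at a large node whose candidate is not correct.*

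*Proof* Initially $X(C)=\emptyset$. For a component $C'$, the node $t(C')$ lies in the subtree of $t$. So $X(C')\subseteq X\cup(P\setminus U_t)$, which settles Rules 1 and 2.

In Rule 3, $C$ has a neighbor in $V_s$ but is not contained in $V_s$, so it meets $\sigma_s$. If $C'\subseteq V_s$, then $X(C')\subseteq X$. Otherwise $C'$ avoids $V_s\cup\sigma_s$, and $|X(C')|\le d/3+k\le d$.

In Rule 4, both $C$ and $X$ avoid $F_t$. Hence $C'$ and its neighbors in $X\setminus S$ lie in one component of $G-F_t-S$, and $|X(C')|\le2d/3+w+1=d$.

It remains to consider failure. Since Rule 3 does not apply, no connected set avoiding $B_t$ contains more than $2d/3$ vertices of $X$. If $t$ is not large, $S=B_t$ therefore works.

Let $t$ be large, and suppose that there is no $S$. Apply Proposition 2 to $G-F_t$ to get an $rk$-grid, and merge $k\times k$ subgrids to obtain an $r$-grid. Let $|S|<k$. Every merged branch set meets $k$ original rows, one of which avoids $S$. So it meets $C_X(S)$.

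We claim that $C_X(S)\subseteq\mathrm{Big}(S)$. Otherwise $C_X(S)$ has fewer than $k$ vertices of $B_t$. Adding them to $S$ gives a set $S'$ with $|S'|\le w$ such that $C_X(S')$ avoids $B_t$, which is impossible. Thus the $r$-grid is $k$-heavy. It avoids $F_t$, so $F_t$ is not correct. □

**Theorem 2** *Every connected $K_h$-minor-free graph $G$ has a tree decomposition in which each bag has at most $2^{\mathrm{poly}(h)}n^9$ images. Given $h$ and $\mathrm{Aut}(G)$, it can be computed in time $2^{\mathrm{poly}(h)}n^{O(1)}$.*

*Proof* Run DECOMPOSE. After a failure at $t$, discard $F_t$ and restart with another candidate. A correct candidate is never discarded, so there are at most $n^3$ restarts for each node. A run makes at most $n$ calls. Rule 4 needs one minimum cut computation for each of the $3^d$ ways to distribute $X$ over a separator and its two sides. We thus obtain a tree decomposition within the stated time.

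Consider the bag created for $C$. Put $t=t(C)$ and $Y=U_t\cap N[C]$. Outside $Y$, the bag has at most $k+d+w+1\le2d$ vertices. We show that $\mathrm{im}(Y)\le k!\,n^7$.

This is clear if the path from the root to $t$ has at most one large node. Otherwise let $s'$ and $s$ be its last two large nodes, in this order, and let $\sigma_e$ be a smallest adhesion set between them. Let $D\subseteq V_e$ be the component of $G-\sigma_e$ containing $C$. Then
$$Y\subseteq F_s\cup\sigma_e\cup(U_{s'}\cap D).$$
Let $g$ be an automorphism fixing $\sigma_e$ pointwise and one vertex of $D$. It maps $D$ onto itself, and its restriction to $D$, extended by the identity, is an automorphism. By (C2), applied to $s'$ and its large ancestors, $g$ fixes $U_{s'}\cap D$ pointwise. Lemmas 6 and 7 now give
$$\mathrm{im}(Y)\le\mathrm{im}(F_s)\cdot\mathrm{im}(\sigma_e)\cdot n\le n^4\cdot k!\,n^2\cdot n .$$

Finally, turn all bags into cliques. This gives a chordal supergraph of $G$. Compute an edge-minimal chordal supergraph of $G$ inside it (Blair et al. 2001), and output a clique tree. Each new bag is a potential maximal clique contained in an old bag. By Lemma 6, it has at most $k!\,(2d)!\,n^9$ images. □

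For a disconnected graph, the same bound follows by adding a universal vertex, which raises $h$ by one.

## 5 List isomorphism and bp-graph patterns

### 5.1 An algorithm for list isomorphism

**List Isomorphism Problem**
**Input:** Graphs $G$ and $G'$, and a list $L(x)\subseteq V(G')$ for each $x\in V(G)$.
**Problem:** Is there an isomorphism $g$ from $G$ to $G'$ with $g(x)\in L(x)$ for all $x$?

We use dynamic programming with bipartite matchings, as Bodlaender (1990) and Klavík et al. (2021) do for bounded treewidth. The tables range over images of bags.

**Lemma 9** *Let $G'=G$ be connected. Suppose that $\mathrm{Aut}(G)$ is given, together with a tree decomposition whose bags have at most $m$ images each. Then list isomorphism is solvable in time $(mn)^{O(1)}$.*

*Proof* Root the decomposition and start with $C=V(G)$. Given $C$, let $P$ be its intersection with the highest bag that meets it, and put $W(C)=N(C)\cup P$. Continue with the components $C_1,\dots,C_c$ of $G[C\setminus P]$. Every vertex of $N(C)$ was removed at a higher node and has a neighbor in $C$, so it lies in the chosen bag. Hence $\mathrm{im}(W(C))\le m$. At most $n$ sets $C$ arise. By applying generators repeatedly, we list each $\mathrm{Im}(W(C))$, with one extending automorphism for each member.

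Call $\varphi\in\mathrm{Im}(W(C))$ *feasible* if some automorphism extends it and respects the lists on $C$. The answer is yes exactly when $V(G)$ has a feasible map.

Let $\gamma$ be the stored extension of $\varphi$. Form a bipartite graph on two copies of $\{1,\dots,c\}$. Join $i$ to $j$ if some feasible $\psi\in\mathrm{Im}(W(C_i))$ agrees with $\varphi$ on $N(C_i)$ and maps $W(C_i)\cap C_i$ into $\gamma C_j$. We claim that $\varphi$ is feasible exactly when it respects the lists on $P$ and this graph has a perfect matching.

Every automorphism extending $\varphi$ maps $C$ onto $\gamma C$, and so maps the sets $C_i$ bijectively onto the sets $\gamma C_j$. This proves necessity.

Conversely, let $\pi$ be a perfect matching, and let $g_i$ be an automorphism witnessing its edge at $i$. Then $g_iC_i$ is a component of $G-\gamma N(C_i)$ that meets $\gamma C_{\pi(i)}$, so it contains $\gamma C_{\pi(i)}$. Summing the sizes over $i$ shows that all these inclusions are equalities. The map that equals $g_i$ on each $C_i$ and $\gamma$ elsewhere is therefore a bijection that preserves edges. It witnesses feasibility.

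The tables can thus be filled from the bottom up. □

**Theorem 3** *List isomorphism of $K_h$-minor-free graphs is solvable in time $2^{\mathrm{poly}(h)}n^{O(1)}$ when $h$, $\mathrm{Aut}(G)$ and one isomorphism from $G$ to $G'$ are given. When only $h$ is given, it is solvable in time $f(h)n^{O(1)}$ for some function $f$. In both bounds, the exponent of $n$ is an absolute constant.*

*Proof* Add a universal vertex to each graph, with a list forcing one onto the other. This makes the graphs connected and raises $h$ by one. The new automorphism group is generated by the old one and the transpositions of universal vertices. Identify $G'$ with $G$ by the given isomorphism, and apply Theorem 2 and Lemma 9.

Lokshtanov et al. (2022a) compute canonical labelings of $K_h$-minor-free graphs in time $f_0(h)n^{O(1)}$, for a function $f_0$ that is not known to be computable. This finds an isomorphism if one exists. Generators of $\mathrm{Aut}(G)$ come from polynomially many tests on copies of $G$ with individualized vertices (Mathon 1979). Vertices can be individualized by pendant trees, which create no $K_h$ minor. □

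Using the test of Grohe et al. (2020) instead gives the explicit bound $2^{\mathrm{poly}(h)}n^{O(1)}+n^{\mathrm{polylog}(h)}$.

### 5.2 Matching and learning bp-graph patterns

A bp-graph pattern is a connected labeled graph in which some bridges are variables and some vertices carry variables, all distinct. It *matches* the graphs obtained by substituting connected graphs for these variables. For a class $\mathcal C$, we consider patterns and graphs whose blocks lie in $\mathcal C$. The *language* of a pattern consists of those graphs that it matches. The *minimal language problem* asks for a pattern whose language is inclusion-minimal among the pattern languages containing a given finite sample.

Suppose that $\mathcal C$ consists of connected graphs, is closed under connected induced subgraphs, and contains infinitely many biconnected graphs. Yamasaki et al. (2009, Theorems 1–3) solve the matching and minimal language problems within a fixed polynomial factor of the time needed for list isomorphism of labeled blocks in $\mathcal C$. They also show that the languages are polynomial time inductively inferable from positive data when that time is polynomial.

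**Corollary 1** *Let $\mathcal C$ be such a class that excludes $K_h$ as a minor, for example the class of all connected $K_h$-minor-free graphs. The matching and minimal language problems for bp-graph patterns over $\mathcal C$ are solvable in time $f(h)N^{O(1)}$ on inputs of size $N$, with an exponent independent of $\mathcal C$ and $h$. The pattern languages are polynomial time inductively inferable from positive data.*

*Proof* Subdivide every edge of the two blocks once, which creates no $K_h$ minor. Restrict the list of each original vertex to original vertices with the same label. Give each subdivision vertex the list of subdivision vertices on edges with the same label. Then Theorem 3 applies. □

### 5.3 Lower bounds

The next statement, a direct consequence of known reductions, limits improvements of Theorem 3.

**Proposition 5** *Unless $\mathrm P=\mathrm{NP}$, Theorem 3 fails for graphs that exclude $K_5$ as a topological minor. Under the exponential time hypothesis, its first bound cannot be replaced by $2^{o(h^2)}n^{O(1)}$.*

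*Proof* Klavík et al. (2021) reduce positive 1-in-3 SAT with $m$ clauses to list isomorphism of a cubic graph with itself, and the graph has $O(m)$ vertices. Its automorphism group is computable in polynomial time (Luks 1982). It contains no subdivision of $K_5$, which gives the first statement. Having $O(m)$ edges, it is $K_h$-minor-free for some $h=O(\sqrt m)$. The stated bound would solve positive 1-in-3 SAT in time $2^{o(m)}$, which contradicts the hypothesis by the sparsification lemma (Impagliazzo et al. 2001). □

## 6 Conclusion and future work

We have shown that, in a graph without a $K_h$ minor, three vertices control the automorphisms preserving a core well enough to fix a vertex in each of its large grids. This gives tree decompositions with few images per bag and a fixed-parameter algorithm for list isomorphism. The matching and learning algorithms for bp-graph patterns consequently extend to every excluded minor with one common exponent.

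The polynomials in $h$ have very large degree, so the algorithms are of theoretical interest. Ordinary isomorphism testing is now the only obstacle to a total running time of $2^{\mathrm{poly}(h)}n^{O(1)}$. The exponent 9 in Theorem 2 has not been optimized, and cycles show that it cannot be smaller than 1. It remains to decide whether a bound linear in $n$ holds.
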